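# Unobserved Shocks as Instruments: Nonparametric IV Regression without Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric instrumental variable regression normally requires a complete instrument, and finitely many moment conditions leave the structural function unidentified. We show that this changes when the regressors contain an unobserved additive Gaussian shock that is independent of the error and the rest of the regressors jointly. The covariance of the shock must be nonsingular, but it may be unknown and arbitrarily small. The first stage and the confounding are otherwise unrestricted. A structural function known to be bounded is then identified with no instrument. An arbitrary measurable one is identified under the rank condition of *linear* IV, unless the characteristic function of the error has compact support. For sub-Gaussian data in fixed dimension, and bounded classes such as $\ell_1$ balls of trees, we construct an estimator with $L^2$ error of order $(\log\log n/\sqrt{\log n})^k$. Here $k$ is the lowest degree of a nonzero polynomial orthogonal to the instruments. This rate is minimax for every design whose Gaussian noise is independent of the instruments and exceeds the postulated shock variance. The estimator solves a nonconvex problem, and we give no computational guarantee.

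## 1 Introduction

Linear instrumental variable (IV) regression needs one instrument per endogenous regressor, and a binary instrument will do. Nonparametric IV (NPIV) regression needs completeness: no nonzero function of the regressors may have conditional mean zero given the instruments. Completeness fails whenever the regressor is continuous and the instrument takes finitely many values, as in most lotteries and policy reforms. It is also untestable in general (Canay et al., 2013).

The boostIV estimator of Bakhitov and Singh (2021) brings this difficulty into focus. It fits an ensemble of weak learners, yet its consistency theorem uses a GMM criterion with a fixed, finite number of moments and assumes a unique minimizer. These moments alone cannot single out a function in an infinite-dimensional span. However, the univariate and multivariate simulations in that paper have a feature that its criterion does not use. Part of the variation in the regressors is Gaussian noise unrelated to the error. This noise would be an ideal instrument if it were observed.

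In this paper, we show that it need not be observed. Suppose that $Y=g(X)+\varepsilon$ and $X=S+\eta$, where $\eta$ is a nondegenerate Gaussian vector independent of $(S,\varepsilon)$. Neither $S$ nor $\eta$ is observed, and $S$ may depend on $\varepsilon$ in any way. Unless the characteristic function of $\varepsilon$ has compact support, the law of $(Y,X)$ determines $g$ up to an affine function. Instruments are needed only for the slope. If $g$ is known to be bounded, they are not needed for identification at all.

We also determine what each instrument is worth. Let $k$ be the lowest degree of a nonzero polynomial in $X$ that is orthogonal to the instrument vector. For sub-Gaussian data and bounded classes such as $\ell_1$ balls of trees, we attain the $L^2$ rate
$$\left(\frac{\log\log n}{\sqrt{\log n}}\right)^{k}$$
without knowing the shock variance or the first stage. We prove a matching lower bound for every design with slightly more Gaussian noise, independent of the instruments, than the model postulates. Without instruments, $k=1$. For a scalar regressor shifted by an instrument with $m$ values, $k=m$. If the class consists of tree ensembles with at most a small power of $n$ splits, the rate is polynomial even without instruments.

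These results have a price. The shock must be fully independent, and its smoothness matters. Identification of bounded functions extends to stable shocks of index above one but fails for Laplace shocks. The general rate is logarithmic, as it is over Sobolev balls in severely ill-posed NPIV with a complete instrument (Chen and Reiss, 2011).

Our work connects two literatures. The first is NPIV (Newey and Powell, 2003; Hall and Horowitz, 2005). Recent analyses without completeness estimate a minimum-norm solution, which need not be the structural function (Babii and Florens, 2020; Bennett et al., 2023; Meunier et al., 2024). D'Haultfœuille and Février (2015) and Torgovitsky (2015) obtain point identification from discrete instruments. They allow nonseparable outcomes, but need an independent instrument and a first stage monotone in a scalar unobservable. We need neither.

The second literature concerns identification without external instruments. The closest results are for measurement error: Reiersøl (1950) treats the linear model, and Schennach and Hu (2013) the nonparametric one. Both assume mutually independent latent variables, whereas our confounding is unrestricted. Ebbes et al. (2005) introduce latent instruments in linear models, and Lewbel et al. (2024) use non-Gaussian latent components in a linear triangular system. Schur et al. (2026) identify linear effects from changes in the outcome mechanism. The idea that imprecise control of a regressor smooths confounding is due to Lee (2008). When $S$ is bounded, our mechanism is related to identification at infinity (D'Haultfœuille and Maurel, 2013). Our proofs draw on the classical theory of entire characteristic functions, including its divisibility and growth arguments (Lukacs, 1970).

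Section 2 states the model, and Section 3 revisits the boostIV criterion. Section 4 introduces the additional moments, and Section 5 defines the estimator. Section 6 contains the theorems, Section 7 gives examples, and Section 8 concludes. Proofs are in the Appendix.

## 2 Set-up

We observe $n$ independent copies of $(Y,X,Z)$, where
$$Y=g(X)+\varepsilon,\qquad \mathbb E[\varepsilon Z]=0. \tag{1}$$
Here $X\in\mathbb R^d$ and $Z\in\mathbb R^m$, with $d$ and $m$ fixed. The first coordinate of $Z$ is the constant $1$, so $m=1$ means that there is no instrument. We call the law of $(X,Z)$ the *design*. We write $\|f\|^2=\mathbb E f(X)^2$ and use $\mathbb E_n$ for sample averages.

**Assumption 1 (Unobserved shock).** For some $\tau>0$, we have $X=S+\eta$, where $\eta\sim\mathcal N(0,\tau^2I)$ is independent of $(S,\varepsilon)$.

Any nonsingular covariance reduces to this case by moving part of the shock into $S$. One may think of $S$ as a planned treatment, chosen with knowledge of $\varepsilon$, and of $\eta$ as an implementation error. The outcome responds to the realized treatment $X$.

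The next two assumptions are used only for rates.

**Assumption 2 (Tails).** The design is sub-Gaussian, and $\mathbb E\exp(\varepsilon^2/\sigma^2)\le2$.

**Assumption 3 (Function class).** The function $g$ belongs to a class $\mathcal G$ of functions bounded by $B$. For some $a\in(0,1/2]$ and $C_{\mathcal G}<\infty$, the expected Rademacher complexity of $\mathcal G$ is at most $C_{\mathcal G}n^{-a}$, and
$$\int_{|x|\le r}|f(x+h)-f(x)|\,dx\le C_{\mathcal G}\,r^d|h|^a\qquad(f\in\mathcal G,\ r\ge1,\ |h|\le1).$$

The leading example is the boosting class $\mathcal T_B$. It consists of signed mixtures of indicators of axis-parallel boxes, possibly unbounded, with total absolute weight at most $B$. Boxes form a VC class, so $\mathcal T_B$ satisfies Assumption 3 with $a=1/2$. Hölder balls on $\mathbb R^d$ satisfy it for some $a>0$.

Define the *order* of the instruments by
$$k=\min\{\deg P:\ P\ne0\text{ is a polynomial and }\mathbb E[P(X)Z]=0\}. \tag{2}$$
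We always have $1\le k\le m$. The linear rank condition, $\operatorname{rank}\mathbb E[Z(1,X')]=d+1$, is equivalent to $k\ge2$.

## 3 Revisiting the boostIV criterion

The population criterion of Bakhitov and Singh (2021, Section 6) is a quadratic form in $\mathbb E[(Y-f(X))Z]$. If the weak learners span a space of dimension above $m$, that space contains some $\Delta\ne0$ with $\mathbb E[\Delta(X)Z]=0$. The pairs
$$(g,\ \varepsilon)\qquad\text{and}\qquad(g-\Delta,\ \varepsilon+\Delta(X))$$
then generate the same data and both satisfy (1). No algorithm can distinguish them on the basis of (1). We ask whether both pairs can also satisfy Assumption 1, possibly with different shocks.

## 4 Instrumenting with the shock

By independence, Assumption 1 implies
$$\left|\mathbb E\,e^{i\omega'X+iu(Y-g(X))}\right|\le e^{-\tau^2|\omega|^2/2}\qquad(\omega\in\mathbb R^d,\ u\in\mathbb R). \tag{3}$$
Thus high-frequency functions of $X$ are almost valid instruments for every transformation $e^{iu\varepsilon}$ of the error.

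Inequality (3) forces the density of $X$, weighted by $e^{iu\varepsilon}$, to be an entire function of limited growth. Changing $g$ by $\Delta$ multiplies this function by $e^{iu\Delta(x)}$. Very few functions $\Delta$ preserve the property for all $u$ at once.

We therefore add (3) to the GMM moments. Put $\delta_n=n^{-a/2}$. For $t>0$, let $\mathcal C(t)$ be the set of $f\in\mathcal G$ such that
$$\left|\mathbb E_n[(Y-f(X))Z]\right|\le\delta_n$$
and
$$\left|\mathbb E_n\,e^{i\omega'X+iu(Y-f(X))}\right|\le e^{-t|\omega|^2/2}+\delta_n\qquad(|\omega|\le n,\ |u|\le\log n).$$

## 5 Choosing the shock variance

The sets $\mathcal C(t)$ shrink as $t$ grows, so we can use the largest value compatible with the data. Reading an unknown noise level from a characteristic function is familiar in semiparametric deconvolution (Butucea and Matias, 2005).

> **Algorithm 1.**
> 1. Find the largest $\hat t\in\{1,1/2,1/4,\dots\}$ for which $\mathcal C(\hat t)$ is nonempty.
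> 2. Output any $\hat g\in\mathcal C(\hat t)$. If all the sets are empty, output a fixed member of $\mathcal G$.

The algorithm does not use $\tau$, $\sigma$ or $k$. Overestimating $\tau^2$ does no harm, because $\hat g$ then also satisfies the weaker constraints at $\tau^2$. Expectations below are outer expectations if the selection is not measurable.

## 6 Theoretical properties

We first prove identification and then a quantitative version of it. Combined with uniform convergence of the sample moments, this gives the rate.

### 6.1 Identification

For $1<\alpha\le2$, call a measurable function $f$ *$\alpha$-admissible* if, for some $c,C>0$,
$$\left|\mathbb E\,e^{i\omega'X+iu(Y-f(X))}\right|\le Ce^{-c|\omega|^\alpha}\qquad\text{for all }\omega,u.$$
Assumption 1 makes $g$ 2-admissible. An independent isotropic $\alpha$-stable shock makes it $\alpha$-admissible.

**Theorem 1.** *Let $g$ and $f$ be $\alpha$-admissible, and let $\chi$ be the characteristic function of $\varepsilon=Y-g(X)$.*

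*(a) The difference $g-f$ equals almost everywhere a polynomial of degree at most $\alpha/(\alpha-1)$. In particular, it is constant if $g$ and $f$ are bounded.*

*(b) If $\chi$ does not have compact support, the degree is strictly below $\alpha/(\alpha-1)$. For $\alpha=2$, the difference is then affine.*

*(c) If $\alpha=2$ and $g-f$ is affine and nonconstant, then $|\chi(u)|\le Ce^{-cu^2}$ for some $c,C>0$.*

The theorem needs no moments and no regularity of $g$. The condition in (b) holds whenever $\varepsilon$ has an exponential moment, since $\chi$ is then analytic.

**Corollary 1.** *In the model given by (1) and Assumption 1, with $\tau$ unknown, $g$ is identified:*

*(i) among bounded functions, with no instrument;*

*(ii) among all measurable functions, if the linear rank condition holds and $\chi$ does not have compact support;*

*(iii) among all measurable functions, with no instrument, if $\chi(u)e^{cu^2}$ is unbounded for every $c>0$.*

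The affine ambiguity is real. If $(X,\varepsilon)$ is jointly Gaussian and nondegenerate, then for every $\beta$ the law of $X$ given $\varepsilon+\beta'X$ is Gaussian with a fixed nonsingular covariance. Every slope is therefore compatible with Assumption 1.

### 6.2 Stability

From now on, put
$$L=\log n,\qquad \ell=\log L,\qquad t_0=\min(1,\tau^2/2).$$
Constants may depend on the design, $\tau$, $\sigma$ and the constants in Assumption 3. They do not otherwise depend on $g$ or on the law of the error. All bounds are for sufficiently large $n$.

The main step is that a function which nearly satisfies (3) differs from $g$ by nearly a polynomial.

**Theorem 2.** *Let Assumptions 1–3 hold. Suppose that $f\in\mathcal G$ satisfies*
$$\left|\mathbb E\,e^{i\omega'X+iu(Y-f(X))}\right|\le e^{-t_0|\omega|^2/2}+2\delta_n\qquad(|\omega|\le n,\ |u|\le L). \tag{4}$$
*Then for each fixed $j\ge1$ there is a polynomial $P$ of degree below $j$ such that*
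$$\|g-f-P\|\le C_j\,(\ell/\sqrt L)^j.$$

### 6.3 Statistical convergence

**Lemma 1.** *Under Assumptions 2 and 3, with probability at least $1-CL\delta_n$, every sample moment in the definition of $\mathcal C(t)$ is within $\delta_n$ of its expectation, uniformly over $f\in\mathcal G$, $|\omega|\le n$ and $|u|\le L$.*

### 6.4 The minimax rate

Fix a sub-Gaussian design, constants $\tau,\sigma>0$ and a class $\mathcal G$. Let $\mathcal M$ be the set of all models with this design that satisfy (1) and Assumptions 1–3. Let $k$ be the order (2).

**Theorem 3.** *(a) Algorithm 1 satisfies*
$$\sup_{\mathcal M}\mathbb E\|\hat g-g\|^2\le C\left(\frac{(\log\log n)^2}{\log n}\right)^k.$$

*(b) Let $\mathcal G$ be $\mathcal T_B$ or a Hölder ball. Suppose that the design can be written as $X=S_0+\eta_0$, where $\eta_0\sim\mathcal N(0,vI)$ is independent of $(S_0,Z)$ and $v>\tau^2$. Then*
$$\inf_{\tilde g}\sup_{\mathcal M}\mathbb E\|\tilde g-g\|^2\ge c\left(\frac{(\log\log n)^2}{\log n}\right)^k,$$
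*where the infimum is over all estimators, including those that know the design.*

The exponent does not involve the smoothness of $g$. The least favorable perturbations vary on the long scale $\sqrt L/\ell$, unlike the rapid oscillations that make ordinary NPIV difficult. A tree ensemble with few splits cannot imitate them closely, which gives a faster rate.

**Theorem 4.** *Let (1) and Assumptions 1–2 hold, possibly with no instrument. There is $c>0$ with the following property. If $\mathcal G$ consists of the members of $\mathcal T_B$ that use at most $n^c$ distinct splits, and $g\in\mathcal G$, then Algorithm 1 with $a=1/2$ satisfies $\mathbb E\|\hat g-g\|^2\le Cn^{-c}$.*

Here each split acts as a regression discontinuity design in the sense of Lee (2008). We do not optimize $c$.

## 7 Examples

### 7.1 Univariate design

In the univariate design of Bakhitov and Singh (2021), $x=z_1+z_2+e+\gamma$ and the error is $\rho e+\delta$. The independent Gaussian noise $\gamma$ satisfies Assumption 1. With $Z=(1,z_1,z_2)$, Corollary 1(ii) identifies each of their four structural functions. The two instruments enter symmetrically, so $k=2$.

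For a discrete instrument $D$, suppose that $X=\pi(D)+V$ is scalar, $V$ is independent of $D$, and $\pi(D)$ takes $m$ values. Let $Z$ span the indicators of those values. The map $P\mapsto\mathbb EP(\cdot+V)$ preserves degrees and is a bijection on polynomials. Hence $k=m$, and each additional value of the instrument improves the rate by a factor $\ell/\sqrt L$.

### 7.2 Multivariate design

In their multivariate design, the first-stage error given $\varepsilon$ is Gaussian with covariance $(1-\rho^2)I$. Both structural functions are bounded, so Corollary 1(i) identifies them without the instruments.

### 7.3 A shock that does not identify

Let $X$ and $\varepsilon$ be independent, each with the logistic density $q$. Let $\Delta$ be smooth with compact support. The density $F(x,e)=q(x)q(e-\Delta(x))$ of $(X,\varepsilon+\Delta(X))$ satisfies $|\partial_x^2F|\le CF$. For small $b$, the function $(1-b^2\partial_x^2)F$ is therefore a probability density. Its convolution in $x$ with the Laplace density of scale $b$ is $F$. Every such $\Delta$ is thus compatible with an independent Laplace shock, and finitely many instruments cannot restore identification.

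## 8 Conclusion

An unobserved independent Gaussian shock can replace completeness. It identifies bounded structural functions without instruments and, apart from the exception in Theorem 1(b), reduces the general problem to the linear rank condition. Under the conditions of Theorem 3, the instruments affect the minimax rate only through the first polynomial degree that they miss.

We have not shown that a greedy algorithm can find a point of $\mathcal C(t)$, since the added moments are nonconvex in $f$. Efficient computation and growing dimension remain open.

## Appendix A. Auxiliary Lemmas

**Lemma A1.** *Let $F$ be analytic near $\{|u|\le4R\}$, with $F(0)\neq0$ and $|F|\le e^T|F(0)|$ there, where $T\ge1$. The averages of $\big|\log|F/F(0)|\big|$ and $R|F'/F|$ over the disc $|u|\le R$ are at most $CT$, for an absolute constant $C$.*

*Proof.* By Jensen's formula, $F$ has at most $CT$ zeros in $|u|<3R$. Divide $F$ by their Blaschke product for that disc and call the quotient $G$. The harmonic function $T-\log|G/F(0)|$ is nonnegative, and at most $T$ at the origin. By Harnack's inequality, it is at most $CT$ on $|u|\le R$, with gradient at most $CT/R$. Each Blaschke factor adds at most a constant to either average, because $\log|u|$ and $1/|u|$ are locally integrable in the plane. ∎

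**Lemma A2** (Cartan's estimate; Levin, 1980, Chapter I, Theorem 11). *Let $F$ be analytic on $|\zeta|\le2er$, with $F(0)=1$ and $|F|\le e^T$, and let $0<\epsilon\le1$. Outside finitely many discs whose radii sum to at most $4\epsilon r$,*
$$\log|F(\zeta)|\ge-\left(2+\log\frac{3e}{2\epsilon}\right)T\qquad(|\zeta|\le r).$$

**Lemma A3.** *Write $\|\cdot\|_2$ for the Lebesgue $L^2$ norm on $\mathbb R^d$.*

*(a) A Lipschitz function $F$ satisfies $\|F\|_\infty^{d+2}\le C\|F\|_2^2\operatorname{Lip}(F)^d$.*

*(b) Suppose that $F$ is entire on $\mathbb C^d$, $|F(x+iy)|\le Ke^{C|y|^2}$ and $\|F\|_2\le K\epsilon$. Then $|F(x+iy)|\le C'K\epsilon^{1/(d+2)}e^{C'|y|^2}$.*

*Proof.* For (a), note that $|F|\ge|F(x)|/2$ on the ball of radius $|F(x)|/(2\operatorname{Lip}F)$ about $x$. For (b), Cauchy's estimate gives $\operatorname{Lip}F\le C'K$ on $\mathbb R^d$, so $|F|\le C'K\epsilon^{2/(d+2)}$ there by (a). Now apply the three-lines theorem to $\zeta\mapsto F(x+\zeta y)$ on $0\le\operatorname{Im}\zeta\le2$. ∎

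## Appendix B. Proofs

### B.1 Proof of Theorem 1 and Corollary 1

Put $\Delta=g-f$, $\varepsilon_1=\varepsilon$, $\varepsilon_2=\varepsilon+\Delta(X)$ and $\nu=\alpha/(\alpha-1)$. For real $u$, define
$$h_j(w,u)=(2\pi)^{-d}\int e^{-i\omega'w}\,\mathbb E\,e^{i\omega'X+iu\varepsilon_j}\,d\omega,\qquad w\in\mathbb C^d.$$
By admissibility, $h_j(\cdot,u)$ is entire and $|h_j(w,u)|\le Ce^{C|w|^\nu}$, with $C$ independent of $u$. On $\mathbb R^d$ it is the density of the complex measure $\mathbb E[e^{iu\varepsilon_j};X\in dx]$. Hence
$$h_2(x,u)=e^{iu\Delta(x)}h_1(x,u)\quad\text{for almost every }x.$$

Let $U=\{u:\chi(u)\ne0\}$, which contains an interval $[-u_0,u_0]$. For $u\in U$, the function $h_1(\cdot,u)$ has nonzero integral, so it is nonzero almost everywhere on $\mathbb R^d$. Thus $M_u=h_2(\cdot,u)/h_1(\cdot,u)$ is a meromorphic extension of $e^{iu\Delta}$.

For every large integer $N$, the identity $M_u=(M_{u/N})^N$ holds almost everywhere on $\mathbb R^d$, and hence on $\mathbb C^d$. The order of $M_u$ along any irreducible hypersurface is divisible by every large $N$, so it is zero. Therefore $M_u$ has no zeros or poles, and $M_u=e^{iP_u}$ for an entire function $P_u$ that is real on $\mathbb R^d$.

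Choose $w_0$ with $h_1(w_0,u)\ne0$, so that also $h_2(w_0,u)\ne0$. By the sub-mean-value inequality, the mean of $\big|\log|h_j|\big|$ on the sphere of radius $r$ about $w_0$ is at most
$$2\max\log^+|h_j|-\log|h_j(w_0,u)|\le(2C+o(1))r^\nu.$$
The harmonic function $\operatorname{Im}P_u=\log|h_1|-\log|h_2|$ thus has spherical $L^1$ means at most $(4C+o(1))r^\nu$. It follows that $P_u$ is a polynomial of degree at most $\nu$. If $\nu$ is an integer, its coefficients of degree $\nu$ are bounded uniformly in $u\in U$.

Put $P=P_{u_0}/u_0$. For every $N\ge1$, the difference $P_{u_0}-NP_{u_0/N}$ is constant, so $e^{iu_0(\Delta-P)/N}$ is almost everywhere constant. Outside one null set, any two values of $\Delta-P$ therefore differ by a multiple of $2\pi N/u_0$ for every $N$. They must be equal, which proves (a).

Now $P_u-u\Delta$ is constant for every $u\in U$. If $U$ is unbounded, the uniform bound forces the coefficients of $\Delta$ of degree $\nu$ to vanish. This proves (b). If $\Delta(x)=\beta_0+\beta'x$ with $\beta\ne0$, then
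$$|\chi(u)|=|\mathbb E\,e^{-iu\beta'X+iu\varepsilon_2}|\le Ce^{-c|\beta|^2u^2},$$
which proves (c).

For the corollary, two candidate functions satisfy $\mathbb E[\Delta(X)Z]=0$. In cases (i) and (iii), $\Delta$ is constant and hence zero. In case (ii), it is affine and hence zero by the rank condition. ∎

### B.2 Proof of Theorem 2

Put $\Delta=g-f$, so $|\Delta|\le2B$. Write $w=x+iy\in\mathbb C^d$, and let $\phi_\tau$ be the density of $\mathcal N(0,\tau^2I)$. In this proof $u$ is complex.

**Step 1: entire approximations.** Define
$$F_1(w,u)=\mathbb E[e^{iu\varepsilon}\phi_\tau(w-S)],\qquad p(w)=F_1(w,0).$$
On $\mathbb R^d$, $p$ is the density of $X$. By Jensen's inequality, $S$ is sub-Gaussian. Assumption 2 and the Cauchy–Schwarz inequality give
$$|F_1(w,u)|\le Ce^{C(|y|^2+|u|^2)},\qquad |F_1(x,u)|+|\nabla_xF_1(x,u)|\le Ce^{C|u|^2-c|x|^2}. \tag{5}$$
Since $\mathbb P(|S|\le C)\ge1/2$, we also have
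$$p(x)\ge ce^{-C|x|^2}. \tag{6}$$

The function $q(x,u)=e^{iu\Delta(x)}F_1(x,u)$ has Fourier transform
$$H(\omega,u)=\mathbb E\,e^{i\omega'X+iu(Y-f(X))},$$
which is bounded by $Ce^{C|\operatorname{Im}u|^2}$. Put $\delta=2\delta_n$. For $|\omega|\le n$ and all real $u$, (4) gives $|H(\omega,u)|e^{-u^2}\le e^{-t_0|\omega|^2/2}+\delta$, because $e^{-L^2}\le\delta$. The three-lines theorem applied to $H(\omega,u)e^{-u^2}$ yields
$$|H(\omega,u)|\le Ce^{C|u|^2}\left(e^{-t_0|\omega|^2/4}+\delta^{1/2}\right)\qquad(|\omega|\le n,\ u\in\mathbb C). \tag{7}$$

Define $\Omega$ by $e^{-t_0\Omega^2/4}=\delta^{1/2}$, and set
$$F_2(w,u)=(2\pi)^{-d}\int_{|\omega|\le\Omega}e^{-i\omega'w}H(\omega,u)\,d\omega.$$
By (7), $F_2$ is entire and satisfies the first bound in (5).

Let $T=\delta^{-1/(2d)}$. By (7), the integral of $|H|^2$ over $\Omega<|\omega|\le T$ is at most $Ce^{C|u|^2}\delta^{1/2}$. For $|\omega|>T$, the average of $|e^{i\omega'h}-1|^2$ over $|h|\le1/T$ is bounded below. Plancherel's identity, (5) and Assumption 3 therefore give
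$$\int_{|\omega|>T}|H|^2\,d\omega\le C\sup_{|h|\le1/T}\|q(\cdot+h,u)-q(\cdot,u)\|_2^2\le Ce^{C|u|^2}T^{-a}.$$
Consequently
$$\|F_2(\cdot,u)-q(\cdot,u)\|_2\le n^{-c}e^{C|u|^2}. \tag{8}$$
By Cauchy's formula, a bound of the same form holds for the derivative in $u$.

Now define the entire functions
$$N(w)=-i\,\partial_u(F_2-F_1)(w,0),\qquad D=p\,(F_1\partial_uF_2-F_2\partial_uF_1)-iNF_1F_2.$$
Since $-i\,\partial_u(q-F_1)(x,0)=\Delta(x)p(x)$, we have $\|N-\Delta p\|_2\le n^{-c}$. On $\mathbb R^d$, the expression for $D$ vanishes if $F_2$ and $N$ are replaced by $q$ and $\Delta p$. All its factors are bounded there by $Ce^{C|u|^2}$, so $\|D(\cdot,u)\|_2\le n^{-c}e^{C|u|^2}$.

Apply Lemma A3(b) to $D(\cdot,u)$ and $F_2(\cdot,0)-p$. Apply Lemma A3(a) to $(|N|-2Bp)_+$, which is Lipschitz and at most $|N-\Delta p|$. For a fixed $c_0>0$, we obtain
$$|D(w,u)|+|F_2(w,0)-p(w)|\le n^{-c_0}e^{C(|y|^2+|u|^2)}, \tag{9}$$
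$$|N(x)|\le2Bp(x)+n^{-c_0},\qquad\|N-\Delta p\|_2\le n^{-c_0}. \tag{10}$$
The meromorphic function $M=N/p$ is our approximation to $\Delta$.

**Step 2: a bound away from the zeros of $p$.** Let $R=\sqrt{\vartheta L}$, where $\vartheta\in(0,c_0)$ is a small constant. We claim that
$$|M(w)|\le CR\qquad\text{if }|w|\le2R\text{ and }|p(w)|\ge e^{-R^2}. \tag{11}$$
The constants $C$ in this step do not depend on $\vartheta$.

For such $w$ and small $\vartheta$, (9) gives $|F_i(w,0)|\ge e^{-R^2}/2$ for $i=1,2$. Also $|F_i(w,u)|\le e^{CR^2}$ for $|u|\le4R$. By Lemma A1 and Markov's inequality, there is one point $u$ with $|u|\le R$ at which
$$|F_i(w,u)|\ge e^{-CR^2},\qquad|\partial_uF_i/F_i|(w,u)\le CR\qquad(i=1,2).$$
Dividing $D$ by $pF_1F_2$ at this point gives $|M(w)|\le CR+n^{-c_0+C\vartheta}$. Fix $\vartheta$ with $C\vartheta<c_0$. This proves (11).

**Step 3: using boundedness on the real line.** Fix a constant $A$, a real point $x$ with $|x|^2\le A\ell$, and a real unit vector $b$. Regard $p$ and $M$ as functions of one variable $\zeta$ through $w=x+\zeta b$. Put $\kappa=\ell/R^2$. The function
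$$V=\log|M|+\kappa\log|p|$$
is subharmonic on the open set where $|\zeta|<R$, $\operatorname{Im}\zeta>0$ and $|p|>e^{-R^2}$. It satisfies the following boundary bounds.

- Where $|p|=e^{-R^2}$, (11) gives $V\le\log(CR)-\ell\le0$.
- On the real axis, (10) gives $V\le C$.
- On the semicircle, (5) and (11) give $V\le C\ell$.

The harmonic measure of the semicircle in the half-disc is $\frac2\pi\arg\frac{R+\zeta}{R-\zeta}$, which is at most $C|\zeta|/R$ for $|\zeta|\le R/2$. The maximum principle gives $V\le C+C\ell|\zeta|/R$ in that range. The lower half-disc is treated in the same way. With $r=R/\ell$, we conclude that
$$|M(\zeta)|\le C|p(\zeta)|^{-\kappa}\qquad\text{if }|\zeta|\le r\text{ and }|p(\zeta)|\ge e^{-R^2}. \tag{12}$$

**Step 4: the poles contribute little.** By (5) and (6), Lemma A2 applies to $p(\zeta)/p(0)$ with $T=Cr^2$. We use it twice.

First take $\epsilon=1/64$. Outside discs of total diameter at most $r/8$, we get $|p|\ge e^{-Cr^2}$. Since $\kappa r^2=1/\ell$, (12) gives $|M|\le C$ there.

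Next take $\epsilon=e^{-c\ell^2}$ with $c$ small. Since $R^2=\ell^2r^2$, the set
$$E=\{\zeta:\ |\zeta|\le r,\ |p(\zeta)|<e^{-R^2}\}$$
is covered by finitely many open discs of total radius at most $Cre^{-c\ell^2}$. Discard those that miss $E$. By (6), $p(0)\ge L^{-C_A}$, and $|p'|\le C$ on the unit disc. After increasing $C_A$, both $E$ and the remaining discs lie at distance at least $L^{-C_A}$ from the origin.

Choose a circle about the origin, with radius in $[r/2,r]$, that misses both families of discs. Apply Cauchy's formula to $M$ inside this circle, with the second family removed. We have $|M|\le C$ on the circle, and $|M|\le CR$ on the rest of the boundary by (11). Hence, for each fixed $j\ge0$,
$$|(b'\nabla)^jM(x)|\le C_jr^{-j}+C_jRr\,e^{-c\ell^2}L^{(j+1)C_A}\le C_j'r^{-j}. \tag{13}$$
The last inequality holds because $e^{-c\ell^2}$ is smaller than every power of $1/L$.

**Step 5: Taylor expansion.** Let $P$ be the Taylor polynomial of $\operatorname{Re}M$ at $0\in\mathbb R^d$ of degree $j-1$. By (13), its coefficients are bounded, and
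$$|\operatorname{Re}M(x)-P(x)|\le C_jr^{-j}|x|^j\qquad(|x|^2\le A\ell).$$
On this ball, (6) and (10) give
$$\int|M-\Delta|^2p=\int|N-\Delta p|^2/p\le n^{-2c_0}L^{C_A}.$$
The complement contributes at most $C_j\,\mathbb P(|X|^2>A\ell)^{1/2}$ to $\|\Delta-P\|^2$. This is at most $L^{-j}$ for large $A$. Since $r=\sqrt{\vartheta L}/\ell$, the theorem follows. ∎

### B.3 Proof of Lemma 1

Fix $(\omega,u)$. The real and imaginary parts of $e^{i\omega'X+iu(Y-f(X))}$ are bounded and $L$-Lipschitz in $f(X)$. Symmetrization and contraction bound the expected supremum over $f$ of the sampling error by $CLn^{-a}$.

Take a grid in $(\omega,u)$ of mesh $1/n$, which has polynomially many points. By the bounded-differences inequality, maximizing over it adds at most $C\sqrt{L/n}$ in expectation. Moving off the grid adds $O(1/n)$, because the Lipschitz constant in $(\omega,u)$ is at most $|X|+|Y|+B$.

For the linear moments, the term $YZ$ contributes $O(n^{-1/2})$. The term $f(X)Z1\{|Z|\le L\}$ contributes $CLn^{-a}$ by contraction. The remainder contributes at most $2B\,\mathbb E[|Z|1\{|Z|>L\}]=o(1/n)$. Markov's inequality completes the proof. ∎

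### B.4 Proof of Theorem 3(a)

On the event of Lemma 1, (1) and (3) imply that $g\in\mathcal C(t)$ for every $t\le\tau^2$. Hence $\hat t\ge t_0$, and $\hat g$ satisfies (4). With $\Delta=g-\hat g$, we also have $|\mathbb E[\Delta(X)Z]|\le2\delta_n$, where the expectation is over a new observation.

Theorem 2 gives a polynomial $P$ of degree below $k$ with $\|\Delta-P\|\le C(\ell/\sqrt L)^k$. By (2), the map $P\mapsto\mathbb E[P(X)Z]$ is injective on this finite-dimensional space of polynomials. Therefore
$$\|P\|\le C\,|\mathbb E[P(X)Z]|\le C\left(\delta_n+\|\Delta-P\|\right).$$
This gives $\|\Delta\|\le C(\ell/\sqrt L)^k$. The complementary event contributes at most $CB^2L\delta_n$ to the risk. ∎

### B.5 Proof of Theorem 3(b)

We construct two models with the given design and almost the same law for the data. Put $\lambda=c_1\ell/\sqrt L$, where $c_1>0$ is chosen in Step 2.

**Step 1: the perturbation.** Let $P$ have degree $k$ and satisfy $\mathbb E[P(X)Z]=0$. Let $\mathcal V=\{\mathbb E[h(X)Z]:\|h\|<\infty\}$. Polynomials are dense in $L^2(X)$, because $X$ is sub-Gaussian. Hence some space $\mathcal Q$ of polynomials, of degree at most some $K\ge k$, is mapped bijectively onto $\mathcal V$ by $Q\mapsto\mathbb E[Q(X)Z]$.

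Take a real Schwartz function $\psi$ with Fourier support in the unit ball and $\psi(x)=1+O(|x|^{K+1})$. To obtain one, multiply a real Schwartz function $\psi_0$ with this Fourier support and $\psi_0(0)=1$ by the Taylor polynomial of $1/\psi_0$.

Then $\mathbb E[\psi(\lambda X)P(X)Z]=O(\lambda^{K+1})$. The maps $Q\mapsto\mathbb E[\psi(\lambda X)Q(X)Z]$ from $\mathcal Q$ to $\mathcal V$ converge to a bijection as $\lambda\to0$. So there is $Q_\lambda\in\mathcal Q$, with coefficients $O(\lambda^{K+1})$, for which
$$\Delta(x)=c_2\lambda^k\psi(\lambda x)\,(P+Q_\lambda)(x)$$
satisfies
$$\mathbb E[\Delta(X)Z]=0,\qquad\|\Delta\|\ge c\lambda^k. \tag{14}$$

Moreover $\Delta(x)=\Psi_\lambda(\lambda x)$, where the $\Psi_\lambda$ stay in a bounded subset of Schwartz space and have Fourier support in the unit ball. For a small constant $c_2$, Fourier inversion gives
$$|\nabla^j\Delta(x+iy)|\le\lambda^je^{\lambda|y|}\qquad(j=0,1,2). \tag{15}$$

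Each Hölder norm of $\Delta$ is bounded uniformly in $\lambda$. Also
$$\Delta(x)=\int1\{x'\le x\}\,\partial_1\cdots\partial_d\Delta(x')\,dx',$$
and the total absolute weight of this mixture is invariant under dilation. Hence $-t\Delta\in\mathcal G$ for all sufficiently small $t>0$, uniformly in $n$.

**Step 2: an almost positive deconvolution.** Write $\eta_0=W+\eta$, where $W$ and $\eta$ are independent of each other and of $(S_0,Z)$, with laws $\mathcal N(0,(v-\tau^2)I)$ and $\mathcal N(0,\tau^2I)$. Put
$$S=S_0+W,\qquad\tilde X=S_0+\frac{v}{v-\tau^2}W,\qquad s^2=\frac{v\tau^2}{v-\tau^2}.$$
A covariance calculation shows that $\tilde X-X\sim\mathcal N(0,s^2I)$ is independent of $(X,Z)$.

Let $\phi$ be the standard normal density on $\mathbb R$, and let $He_j$ be the Hermite polynomials. For $z\in\mathbb R$, define
$$\Phi(w,z)=\phi(z-\Delta(w))=\phi(z)\sum_{j\ge0}\frac{He_j(z)}{j!}\Delta(w)^j.$$
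Let $\Phi_J$ be the sum over $j\le J=\lceil40L/\ell\rceil$. Define the real signed kernel
$$G(x,z)=\int\Phi_J(x+iy,z)\,\phi_s(y)\,dy.$$
Every power of $\Delta$ has compact Fourier support. Averaging over the imaginary shift multiplies its Fourier transform by $e^{s^2|\omega|^2/2}$. Consequently
$$\mathbb E[G(\tilde X,z)\mid X,Z]=\Phi_J(X,z). \tag{16}$$
Also $\int G(x,z)\,dz=1$. The mean
$$\mu(x)=\int zG(x,z)\,dz=\int\Delta(x+iy)\phi_s(y)\,dy$$
satisfies $|\mu|\le2$ and $\mathbb E[\mu(\tilde X)\mid X,Z]=\Delta(X)$.

Choose a constant $A$ so large that
$$\int_{|y|>A\sqrt L}e^{\sqrt L|y|}\phi_s(y)\,dy\le n^{-5},\qquad\int e^{\sqrt L|y|}\phi_s(y)\,dy\int_{|z|>A\sqrt L}(1+|z|)e^{-z^2/4}\,dz\le n^{-5}.$$
Set $c_1=\min\{1/(8A),1/41\}$. Then $J\lambda\le\sqrt L$, and $e^{\lambda|y|}\le L^{1/8}$ for $|y|\le A\sqrt L$. Cramér's inequality $|He_j(z)|\le C\sqrt{j!}\,e^{z^2/4}$ and (15) give
$$|\Phi_J(x+iy,z)|\le Ce^{-z^2/4}e^{\sqrt L|y|}\qquad\text{for all }y, \tag{17}$$
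$$|(\Phi_J-\Phi)(x+iy,z)|\le Ce^{-z^2/4}\sum_{j>J}\frac{L^{j/8}}{\sqrt{j!}}\le n^{-5}e^{-z^2/4}\qquad(|y|\le A\sqrt L). \tag{18}$$
In particular, $\int_{|z|>A\sqrt L}(1+|z|)|G(x,z)|\,dz\le Cn^{-5}$.

Now fix $x$ and $|z|\le A\sqrt L$. Put $b=\nabla_x\log\Phi(x,z)=(z-\Delta(x))\nabla\Delta(x)$, so that $|b|\le C\ell$. The bound (17) permits the contour shift $y\mapsto y+is^2b$, which gives
$$G(x,z)=e^{s^2|b|^2/2}\int\Phi_J(x-s^2b+iy,z)\,e^{-ib'y}\phi_s(y)\,dy.$$
The prefactor is $e^{O(\ell^2)}=n^{o(1)}$. By (17) and (18), restricting to $|y|\le A\sqrt L$ and replacing $\Phi_J$ by $\Phi$ changes the right side by at most $n^{-4}e^{-z^2/4}$.

In this strip, (15) bounds the Hessian of $(z-\Delta(w))^2/2$ by $C\ell^2L^{-3/8}\le L^{-1/4}$. Taylor's theorem shows that the modified right side equals
$$\Phi(x,z)\,e^{-s^2|b|^2/2}\int_{|y|\le A\sqrt L}\exp\left\{O\big(L^{-1/4}(\ell^2+|y|^2)\big)\right\}\phi_s(y)\,dy.$$
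The integral tends to $1$ uniformly in $x$ and $z$, so its real part is positive. Therefore
$$G(x,z)\ge-n^{-4}e^{-z^2/4}\qquad(|z|\le A\sqrt L).$$

Restrict the positive part of $G(x,\cdot)$ to $|z|\le A\sqrt L$ and normalize it. Its mean is within $C\sqrt L\,n^{-4}$ of $\mu(x)$. Mix in a point mass at $A\sqrt L$ or $-A\sqrt L$, of weight at most $Cn^{-4}$, to make the mean exactly $\mu(x)$. The resulting probability kernel $G^\circ(x,\cdot)$ is within $Cn^{-4}$ of $G(x,\cdot)$ in total variation, uniformly in $x$.

**Step 3: the two models.** In the first model, $g_0=0$ and $\varepsilon_0\sim\mathcal N(0,1)$ is independent of everything else. In the second, $g_1=-\Delta$ and $\varepsilon_1$ is drawn from $G^\circ(\tilde X,\cdot)$ by independent randomization.

In both models, $\eta$ is independent of $S$ and the error jointly. Also $\mathbb E[\varepsilon_1\mid X,Z]=\Delta(X)$, so (1) holds by (14).

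By (16) and (18), the law of $\varepsilon_1$ given $(X,Z)$ is within $Cn^{-4}$ of $\mathcal N(\Delta(X),1)$ in total variation. The two laws of $(Y,X,Z)$ are thus within $Cn^{-4}$, and the laws of the samples are within $Cn^{-3}$.

Since $|\varepsilon_1|\le A\sqrt L$, the same comparison gives $\mathbb E\exp(\varepsilon_i^2/\sigma_0^2)\le2$ for $i=0,1$ and a constant $\sigma_0$. Multiply $Y$, $g_i$ and $\varepsilon_i$ by a small fixed $t>0$. Both models then belong to $\mathcal M$, and their structural functions are at distance at least $c\lambda^k$. Le Cam's two-point inequality bounds the minimax risk below by $c\lambda^{2k}$. ∎

### B.6 Proof of Theorem 4

The class is contained in $\mathcal T_B$, so Assumption 3 holds with fixed constants. On the event of Lemma 1, $\hat g$ satisfies (4) as in B.4. Hence (10) holds for $\Delta=g-\hat g$, with $c_0$ independent of the number of splits. Suppose that this number is at most $n^{c_0/4}$.

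Let $Q=[-\beta\sqrt L,\beta\sqrt L]^d$, where $\beta>0$ is small. Within distance one of $Q$, (6) gives $p\ge n^{-C\beta^2}$. The functions $N$ and $p$ have bounded derivatives of each fixed order on $\mathbb R^d$. On this neighborhood, the first two derivatives of $M=N/p$ are therefore at most $n^{C\beta^2}$, and
$$\int|M-\Delta|\,dx\le n^{C\beta^2-c_0}.$$

Put $h=n^{-c_0/2}$, and let $e_j$ be a coordinate vector. We have $\Delta(x+he_j)=\Delta(x)$ outside at most $2n^{c_0/4}$ slabs of width $h$. Off these slabs,
$$|\partial_jM(x)|\le hn^{C\beta^2}+h^{-1}\big(|M-\Delta|(x)+|M-\Delta|(x+he_j)\big).$$
On the slabs we use the derivative bound. Together these give $\int_Q|\nabla M|\le n^{C\beta^2-c_0/4}$. By the $L^1$ Poincaré inequality, there is a constant $b\in[-2B,2B]$ with
$$\int_Q|\Delta-b|\,dx\le n^{C\beta^2-c_0/4}.$$

The density $p$ is bounded, and $\mathbb P(X\notin Q)\le Cn^{-c\beta^2}$. For a small fixed $\beta$, it follows that $\mathbb E|\Delta(X)-b|\le n^{-c}$. The constant instrument gives $|\mathbb E\Delta(X)|\le2\delta_n$, so $|b|\le Cn^{-c}$. Hence $\|\Delta\|^2\le2B\,\mathbb E|\Delta(X)|\le Cn^{-c}$. The complementary event has polynomially small probability. ∎

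## References

Babii, A. and J.-P. Florens (2020). Is completeness necessary? Estimation in nonidentified linear models. arXiv:1709.03473.

Bakhitov, E. and A. Singh (2021). Causal gradient boosting: Boosted instrumental variable regression. arXiv:2101.06078.

Bennett, A., N. Kallus, X. Mao, W. Newey, V. Syrgkanis and M. Uehara (2023). Minimax instrumental variable regression and $L_2$ convergence guarantees without identification or closedness. arXiv:2302.05404.

Butucea, C. and C. Matias (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli* 11.

Canay, I., A. Santos and A. Shaikh (2013). On the testability of identification in some nonparametric models with endogeneity. *Econometrica* 81.

Chen, X. and M. Reiss (2011). On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory* 27.

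D'Haultfœuille, X. and P. Février (2015). Identification of nonseparable triangular models with discrete instruments. *Econometrica* 83.

D'Haultfœuille, X. and A. Maurel (2013). Another look at the identification at infinity of sample selection models. *Econometric Theory* 29.

Ebbes, P., M. Wedel, U. Böckenholt and T. Steerneman (2005). Solving and testing for regressor-error (in)dependence when no instrumental variables are available. *Quantitative Marketing and Economics* 3.

Hall, P. and J. Horowitz (2005). Nonparametric methods for inference in the presence of instrumental variables. *Annals of Statistics* 33.

Lee, D. (2008). Randomized experiments from non-random selection in U.S. House elections. *Journal of Econometrics* 142.

Levin, B. Ja. (1980). *Distribution of Zeros of Entire Functions*, revised edition. American Mathematical Society.

Lewbel, A., S. Schennach and L. Zhang (2024). Identification of a triangular two equation system without instruments. *Journal of Business & Economic Statistics* 42.

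Lukacs, E. (1970). *Characteristic Functions*, second edition. Griffin.

Meunier, D., Z. Li, T. Christensen and A. Gretton (2024). Nonparametric instrumental regression via kernel methods is minimax optimal. arXiv:2411.19653.

Newey, W. and J. Powell (2003). Instrumental variable estimation of nonparametric models. *Econometrica* 71.

Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica* 18.

Schennach, S. and Y. Hu (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *Journal of the American Statistical Association* 108.

Schur, F., L. Kühne, J. von Kügelgen and J. Peters (2026). Outstrumental variable regression. arXiv:2611.00266.

Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. *Econometrica* 83.
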